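# A Short Proof of Asymptotic Normality for the Random Integration Test of High-dimensional Uncorrelatedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the main theorem of Huang and Song (2026): their statistic for testing whether two high-dimensional vectors are uncorrelated is asymptotically standard normal under the null hypothesis, whatever the relation between dimension and sample size. Deleting a single summand from the leading $U$-statistic yields a differential equation for its characteristic function, and Bessel's inequality controls the one error term that involves the spectra. No martingale, conditional variance or earlier central limit theorem is used. The same argument gives the limit under local alternatives and the power formula, under assumptions weaker than the original ones.

## 1 Introduction

Whether two long vectors of measurements on the same subjects are correlated is a recurring question in genomics and economics. A common approach is to estimate a squared norm of the cross-covariance matrix without bias and to compare the standardized estimate with a normal quantile. Huang and Song (2026) did this for a weighted norm, obtained by the random integration of Jiang et al. (2023, 2024). Their main theorem justifies the normal quantile without relating the dimension $p$ to the sample size $n$.

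Results of this kind reduce to a central limit theorem for a degenerate $U$-statistic whose kernel changes with $n$. The usual tool is the martingale central limit theorem, as in Hall (1984), de Jong (1987), and Li and Chen (2012). Huang and Song follow this route through six preliminary lemmas. They compute a conditional covariance kernel explicitly, bound its moments on and off the diagonal, show that the conditional variance concentrates, and verify a Lindeberg condition. Other general methods include exchangeable pairs (Döbler and Peccati, 2017) and Lindeberg replacement (Huang, Austern and Orbanz, 2024). The first requires the Hoeffding decomposition of the squared statistic. The second leads to a Gaussian quadratic form, whose limit must then be found separately.

The closest earlier result is due to Yata and Aoshima (2016), who treated a different unbiased estimator of the unweighted norm when the signal-to-noise ratio is bounded. We borrow their moment and spectral conditions, together with their device of discarding the terms that contain a squared coordinate.

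Our proof is simpler than the martingale proofs in three respects. First, normality follows from a three-term identity for the derivative of the characteristic function (Lemma A.1), which replaces both the martingale theorem and the verification of its hypotheses. Second, the spectral input to that lemma is a single application of Bessel's inequality, so the conditional covariance kernel never appears. Third, one second-moment inequality disposes of all remainder terms and of the variance estimator. The only external tools are standard inequalities and the theorems of Lévy, Slutsky and Pólya.

Several ingredients are classical. Proving normality through a differential equation for the characteristic function is the method of Stein (1972) and Tikhomirov (1980); for related work on quadratic forms, see Götze and Tikhomirov (1999). The limit theorem implied by Lemma A.1 also follows from Hall (1984), so what we offer there is the direct proof. Lemma A.2 is the inequality of Bonami (1970), with the usual induction (O'Donnell, 2014, Section 9.1). The expansion in Lemma A.3 is a Hoeffding (1948) decomposition.

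Section 2 recalls the test, Section 3 states the results, and Section 4 concludes. Appendices A and B contain the complete proofs.

## 2 Testing procedures

Let $(X_i,Y_i)$, $i=1,\dots,n$, with $n\ge4$, be i.i.d. pairs of $p$-dimensional vectors. Their means are $\mu_1,\mu_2$, their variance matrices are $\Sigma_1,\Sigma_2$, and their cross-covariance matrix is $\Sigma$. The null hypothesis is $\mathcal H_0:\Sigma=0$.

Fix a nonrandom, symmetric, nonnegative definite matrix $W$. This includes the weights $\operatorname{diag}(b_1^2,\dots,b_p^2)+aa'$ that random integration produces. Put
$$
Q=\operatorname{tr}(W\Sigma W\Sigma'),\qquad V_x=\operatorname{tr}((W\Sigma_1)^2),\qquad V_y=\operatorname{tr}((W\Sigma_2)^2).
$$

For a function $f$ of the observations labelled $1,\dots,m$, let $\mathbb Uf$ be its average over all ordered $m$-tuples of distinct observations. With $x_{ij}=X_i'WX_j$ and $y_{ij}=Y_i'WY_j$, Huang and Song estimate $Q$ by
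$$
\hat Q_n=\mathbb U\,(x_{12}y_{12}-2x_{12}y_{23}+x_{12}y_{34}). \tag{2.1}
$$
Their estimators $\hat V_x$ and $\hat V_y$ are given by (2.1) for the pairs $(X_i,X_i)$ and $(Y_i,Y_i)$, respectively.

Multiplying out and relabelling shows that
$$
\hat Q_n=\tfrac14\,\mathbb U\big[(X_1-X_2)'W(X_3-X_4)\cdot(Y_1-Y_2)'W(Y_3-Y_4)\big]. \tag{2.2}
$$
Hence all three estimators are location invariant, and $\hat V_x,\hat V_y\ge0$. Writing $N=n(n-1)/2$, define
$$
\sigma_n^2=V_xV_y/N,\qquad \hat\sigma_n^2=\hat V_x\hat V_y/N,\qquad \hat T_n=\hat Q_n/\hat\sigma_n,
$$
with $\hat T_n=0$ if $\hat\sigma_n=0$. The test rejects when $\hat T_n>z_{1-\alpha}=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function.

## 3 Asymptotic theory

Limits are taken as $n\to\infty$. The dimensions, matrices and distributions may all depend on $n$. Theorems 3.1–3.3 carry the same numbers as their counterparts in Huang and Song (2026).

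### 3.1 Asymptotic null distribution

**Assumption 3.1.** We have $X_i=\mu_1+\Gamma_1Z_i$ and $Y_i=\mu_2+\Gamma_2Z_i$, where $\Gamma_1,\Gamma_2$ are $p\times d$ matrices and the following conditions hold.

1. The $Z_i$ are i.i.d. with mean zero and variance matrix $I_d$.
2. $\mathbb EZ_{1a}^4\le\kappa$ for every $a$, where $\kappa\ge4$ does not depend on $n$.
3. For distinct $a_1,\dots,a_k$ and exponents $\zeta_j\in\{1,2,3,4\}$ with $\sum_j\zeta_j\le8$,
$$
\mathbb E\prod_jZ_{1a_j}^{\zeta_j}=\prod_j\mathbb EZ_{1a_j}^{\zeta_j}.
$$

**Assumption 3.2.** We have $V_x,V_y>0$ and
$$
\min_{i=1,2}\ \frac{\operatorname{tr}((W\Sigma_i)^4)}{\operatorname{tr}^2((W\Sigma_i)^2)}\longrightarrow0.
$$

For large $n$, these follow from the assumptions with the same numbers in Huang and Song (2026). There $\mathbb EZ_{1a}^4=3+\Delta$ for a constant $\Delta$, so one may take $\kappa=\max(4,3+\Delta)$. Those authors also require finite eighth moments, $d\ge2p$, full row rank of both $\Gamma_i$, divergence of $V_x$ and $V_y$, and convergence of both ratios to zero. None of these is needed below.

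**Theorem 3.1.** *Under Assumptions 3.1–3.2 and $\mathcal H_0$, $\ \hat Q_n/\sigma_n\xrightarrow{d}\mathcal N(0,1)$.*

The unknown scale can be estimated whether or not $\mathcal H_0$ holds.

**Lemma 3.1.** *Under Assumption 3.1, if $V_x,V_y>0$, then $\hat\sigma_n^2/\sigma_n^2\xrightarrow{p}1$.*

Together these give the main theorem.

**Theorem 3.2.** *Under Assumptions 3.1–3.2 and $\mathcal H_0$, $\ \hat T_n\xrightarrow{d}\mathcal N(0,1)$.*

### 3.2 Asymptotic power

We keep the two conditions by which Huang and Song define local alternatives. Both hold under $\mathcal H_0$.

**Assumption 3.3.** $Q^2=o(V_xV_y)$ and $\operatorname{tr}(W\Sigma_1W\Sigma W\Sigma_2W\Sigma')=o(V_xV_y/n)$.

**Theorem 3.3.** *Under Assumptions 3.1–3.3,*
$$
\frac{\hat Q_n-Q}{\sigma_n}\xrightarrow{d}\mathcal N(0,1)
\qquad\text{and}\qquad
\mathbb P(\hat T_n>z_{1-\alpha})-\Phi\Big(\frac Q{\sigma_n}-z_{1-\alpha}\Big)\longrightarrow0 .
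$$

## 4 Conclusion

The null distribution and local power of the test follow from three properties of one kernel: its variance tends to one, its operator norm tends to zero, and its fourth moment stays bounded. Each is checked in a few lines. Since Lemma A.1 does not involve the factor model, it may also shorten the analysis of other tests based on unbiased estimates of squared norms.

## Appendix A. Preliminary lemmas

We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. A function of several observations is *degenerate* if integrating out any one of them gives zero. Degenerate functions of different sets of observations are orthogonal, as one sees by integrating out an observation that belongs to only one of the sets.

**Lemma A.1.** *Let $Z_1,\dots,Z_n$ be i.i.d. and $h_{ij}=h(Z_i,Z_j)$, where $h$ is real, symmetric and degenerate, with $\|h_{12}\|_4<\infty$. Put $v=\mathbb Eh_{12}^2$ and $S=N^{-1/2}\sum_{i<j}h_{ij}$. Suppose that*
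$$
\big|\mathbb E[h_{12}\,u(Z_1)u(Z_2)]\big|\le\rho\,\mathbb E|u(Z_1)|^2 \tag{A.1}
$$
*for every bounded measurable complex function $u$. Then, for all real $t$,*
$$
\big|\mathbb Ee^{\mathrm itS}-e^{-vt^2/2}\big|\le|t|^3\big(\rho v+n^{-1/2}\|h_{12}\|_4^3\big).
$$

**Proof.** Put $\varepsilon=N^{-1/2}$ and single out the first two observations:
$$
S=\varepsilon h_{12}+g_1+g_2+R,\qquad g_j=\varepsilon\sum_{k\ge3}h_{jk},\qquad R=\varepsilon\sum_{3\le j<k}h_{jk}.
$$
By orthogonality,
$$
\mathbb Eg_1^2=(n-2)\varepsilon^2v\le2\varepsilon v,\qquad \mathbb E(S-R)^2=(2n-3)\varepsilon^2v\le4v/n .
$$
Let $\varphi(t)=\mathbb Ee^{\mathrm itS}$. Exchangeability gives $\varphi'(t)=\mathrm i\varepsilon^{-1}\mathbb E[h_{12}e^{\mathrm itS}]$. Therefore $\varphi'(t)+vt\varphi(t)=\delta_1+\delta_2+\delta_3$, where
$$
\begin{aligned}
\delta_1&=\mathrm i\varepsilon^{-1}\,\mathbb E\big[h_{12}\,e^{\mathrm itg_1}e^{\mathrm itg_2}e^{\mathrm itR}\big],\\
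\delta_2&=\mathrm i\varepsilon^{-1}\,\mathbb E\big[h_{12}\,e^{\mathrm itS}\,(1-e^{-\mathrm it\varepsilon h_{12}}-\mathrm it\varepsilon h_{12})\big],\\
\delta_3&=t\,\mathbb E\big[(v-h_{12}^2)\,e^{\mathrm itS}\big].
\end{aligned}
$$

For $\delta_1$, condition on $Z_3,\dots,Z_n$. Then $R$ is constant, and $e^{\mathrm itg_j}=1+u(Z_j)$ for $j=1,2$, with a single bounded function $u$ satisfying $|u(Z_1)|\le|tg_1|$. By degeneracy, only the term $u(Z_1)u(Z_2)$ of $(1+u(Z_1))(1+u(Z_2))$ contributes. Applying (A.1) and then averaging,
$$
|\delta_1|\le\varepsilon^{-1}\rho\,t^2\,\mathbb Eg_1^2\le2\rho vt^2 .
$$

For $\delta_2$, the inequality $|1-e^{-\mathrm ix}-\mathrm ix|\le x^2/2$ gives
$$
|\delta_2|\le\tfrac12\varepsilon t^2\,\mathbb E|h_{12}|^3\le t^2n^{-1/2}\|h_{12}\|_4^3 .
$$

In $\delta_3$, the factor $v-h_{12}^2$ is centered and independent of $R$, so $e^{\mathrm itS}$ may be replaced by $e^{\mathrm itS}-e^{\mathrm itR}$. Hence
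$$
|\delta_3|\le t^2\,\|v-h_{12}^2\|_2\,\|S-R\|_2\le2t^2n^{-1/2}\|h_{12}\|_4^3 .
$$

Thus $|\varphi'(t)+vt\varphi(t)|\le3t^2(\rho v+n^{-1/2}\|h_{12}\|_4^3)$. The claim follows from
$$
\varphi(t)-e^{-vt^2/2}=\int_0^te^{-v(t^2-s^2)/2}\,\{\varphi'(s)+vs\varphi(s)\}\,ds.\qquad\square
$$

**Lemma A.2.** *Let $\xi_1,\dots,\xi_m$ be independent, with mean $0$, variance $1$ and fourth moments at most $\kappa$, where $\kappa\ge4$. Every real multilinear polynomial $f=\sum_{K\subset\{1,\dots,m\}}\beta_K\prod_{a\in K}\xi_a$ satisfies $\|f\|_4^2\le\sum_K\kappa^{|K|}\beta_K^2$.*

**Proof.** The case $m=0$ is trivial. Otherwise write $f=f_0+\xi_mf_1$, where $f_0,f_1$ do not involve $\xi_m$. We have $|\mathbb E\xi_m^3|\le\sqrt\kappa$ and $4\sqrt\kappa\,|f_0f_1^3|\le2f_0^2f_1^2+2\kappa f_1^4$. Expanding the fourth power and then using the Cauchy–Schwarz inequality and $\kappa\ge4$,
$$
\mathbb Ef^4\le\mathbb Ef_0^4+8\,\mathbb Ef_0^2f_1^2+3\kappa\,\mathbb Ef_1^4\le\big(\|f_0\|_4^2+\kappa\|f_1\|_4^2\big)^2 .
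$$
Induction on $m$ completes the proof. $\square$

For the rest of this appendix, Assumption 3.1 holds and $V_x,V_y>0$. Define
$$
L=\frac{\Gamma_1'W\Gamma_1}{\sqrt{V_x}},\qquad M=\frac{\Gamma_2'W\Gamma_2}{\sqrt{V_y}},\qquad
\lambda=\|L\|\,\|M\|,\quad q=\operatorname{tr}(LM),\quad\tau=\|LM\|_F .
$$
Since $\Gamma_i\Gamma_i'=\Sigma_i$ and $\Gamma_1\Gamma_2'=\Sigma$, cyclicity of the trace gives
$$
\|L\|_F=\|M\|_F=1,\qquad q=\frac Q{\sqrt{V_xV_y}},\qquad
\tau^2=\frac{\operatorname{tr}(W\Sigma_1W\Sigma W\Sigma_2W\Sigma')}{V_xV_y}. \tag{A.2}
$$
In particular, $\lambda$, $|q|$ and $\tau$ are at most $1$.

On $d\times d$ matrices, consider the symmetric bilinear form
$$
\langle F,G\rangle=\operatorname{tr}(F'LGM)=\sum_{a,b,r,s}c_{abrs}F_{ab}G_{rs},\qquad c_{abrs}=L_{ar}M_{bs}.
$$
Let $J$ be the set of quadruples with $a=b$ or $r=s$. Then
$$
\sum c_{abrs}^2=1,\qquad
\sum_Jc_{abrs}^2\le2\sum_a(L^2)_{aa}(M^2)_{aa}\le2\|L^2\|_F\|M^2\|_F\le2\lambda. \tag{A.3}
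$$
Let $D_i=Z_iZ_i'-I$, and let $D_i^\circ$ be $D_i$ with its diagonal replaced by zeros. We shall apply Lemma A.1 to the symmetric degenerate kernel
$$
h_{ij}=\langle D_i^\circ,D_j^\circ\rangle=\sum_{J^c}c_{abrs}\,Z_{ia}Z_{ib}Z_{jr}Z_{js}.
$$
From now on, $v$ and $S=\sqrt N\,\mathbb Uh_{12}$ refer to this kernel.

**Lemma A.3.** *There is a constant $C$, depending only on $\kappa$, such that*
$$
\mathbb E\Big(\frac{\hat Q_n-Q}{\sigma_n}-S\Big)^2\le C\,(n\tau^2+\lambda+n^{-1}).
$$

**Proof.** The $d^2$ entries of $Z_1Z_2'$ have the identity as their second-moment matrix. For the entries of $D_1$, Assumption 3.1 makes this matrix block diagonal. It has a block $\mathbb EZ_{1a}^4-1$ for each position $(a,a)$, and a $2\times2$ block of ones for each pair of positions $(a,b),(b,a)$ with $a<b$. In both cases the operator norm is at most $\kappa$.

If $F,G$ are independent matrices, each of one of these two types, the second-moment matrix of the products $F_{ab}G_{rs}$ is the Kronecker product of those of $F$ and $G$. Hence, for all real coefficients,
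$$
\mathbb E\Big(\sum\beta_{rs}G_{rs}\Big)^2\le\kappa\sum\beta_{rs}^2,\qquad
\mathbb E\Big(\sum\beta_{abrs}F_{ab}G_{rs}\Big)^2\le\kappa^2\sum\beta_{abrs}^2. \tag{A.4}
$$

By (2.2), we may take $\mu_1=\mu_2=0$. Then $x_{ik}y_{jl}=\sqrt{V_xV_y}\,\langle Z_iZ_j',Z_kZ_l'\rangle$, and after relabelling (2.1) reads
$$
\frac{\hat Q_n}{\sigma_n}=\sqrt N\;\mathbb U\big[\langle I+D_1,I+D_2\rangle-2\langle I+D_1,Z_2Z_3'\rangle+\langle Z_1Z_2',Z_3Z_4'\rangle\big].
$$
Expand by bilinearity. The constant term is $\sqrt N\langle I,I\rangle=\sqrt Nq=Q/\sigma_n$. Consequently $(\hat Q_n-Q)/\sigma_n-S$ is the sum of $\sqrt N\,\mathbb Uf$ over the following five degenerate kernels.

| Kernel $f$ | Order $m$ | Bound on $\mathbb Ef^2$ |
|---|---|---|
| $2\langle I,D_1\rangle$ | 1 | $4\kappa\tau^2$ |
| $-2\langle I,Z_1Z_2'\rangle$ | 2 | $4\kappa\tau^2$ |
| $\langle D_1,D_2\rangle-h_{12}$ | 2 | $2\kappa^2\lambda$ |
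| $-2\langle D_1,Z_2Z_3'\rangle$ | 3 | $4\kappa^2$ |
| $\langle Z_1Z_2',Z_3Z_4'\rangle$ | 4 | $\kappa^2$ |

The first two bounds follow from (A.4), because $\langle I,G\rangle=\sum(LM)_{rs}G_{rs}$. The last three follow from (A.3) and (A.4), the third kernel being the part of $\langle D_1,D_2\rangle$ indexed by $J$.

For a degenerate kernel of order $m$, group the terms of $\mathbb Uf$ by their index set. This writes $\mathbb Uf$ as an average of $\binom nm$ orthogonal variables, each of $L^2$ norm at most $\|f\|_2$. Thus $\mathbb E(\sqrt N\,\mathbb Uf)^2\le N\binom nm^{-1}\mathbb Ef^2$. For the five kernels this is $O(n\tau^2)$, $O(\tau^2)$, $O(\lambda)$, $O(n^{-1})$ and $O(n^{-2})$, respectively. $\square$

**Lemma A.4.** *The kernel $h_{12}$ has the following properties.*

1. $|v-1|\le q^2+2\tau^2+8\lambda$.
2. *Inequality (A.1) holds with $\rho=2\lambda$.*
3. $\|h_{12}\|_4^2\le\kappa^4v$.

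**Proof.** (1) The products $Z_{1a}Z_{1b}$, $a<b$, are orthonormal, and $Z_1,Z_2$ are independent. Therefore
$$
v=\sum_{J^c}c_{abrs}\,(c_{abrs}+c_{bars}+c_{absr}+c_{basr}).
$$
Summed over all quadruples, the four products give $1$, $\operatorname{tr}(L^2M^2)$, $\operatorname{tr}(L^2M^2)$ and $q^2$, where $\operatorname{tr}(L^2M^2)=\tau^2$. The set $J$ is invariant under $a\leftrightarrow b$ and under $r\leftrightarrow s$. By the Cauchy–Schwarz inequality and (A.3), it contributes at most $2\lambda$ in absolute value to each of the four sums.

(2) Let $A=\mathbb E[u(Z_1)D_1^\circ]$, a complex symmetric matrix. Bessel's inequality for the same orthonormal family gives $\|A\|_F^2\le2\,\mathbb E|u(Z_1)|^2$. By independence,
$$
\big|\mathbb E[h_{12}u(Z_1)u(Z_2)]\big|=|\operatorname{tr}(ALAM)|\le\|AL\|_F\|AM\|_F\le\lambda\|A\|_F^2\le2\lambda\,\mathbb E|u(Z_1)|^2 .
$$

(3) The kernel $h_{12}$ is a multilinear polynomial of degree four in the $2d$ coordinates of $Z_1$ and $Z_2$. Every monomial of $h_{12}^2$ or $h_{12}^4$ has degree at most eight in each vector and at most four in each coordinate. By Assumption 3.1(3), neither $v$ nor $\mathbb Eh_{12}^4$ changes if the coordinates are replaced by independent variables with the same marginal laws. For such variables, $v$ is the sum of the squared coefficients of the polynomial, and Lemma A.2 gives the claim. $\square$

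## Appendix B. Proof of main results

**Proof of Lemma 3.1.** Apply Lemmas A.3 and A.4(1) to the pairs $(X_i,X_i)$, which satisfy Assumption 3.1 with $\Gamma_2=\Gamma_1$. For these pairs, $(\hat Q_n-Q)/\sigma_n$ equals $\sqrt N(\hat V_x/V_x-1)$. Since $\lambda,|q|,\tau\le1$, we have $\mathbb ES^2=v\le12$ and
$$
\|\hat V_x/V_x-1\|_2\le N^{-1/2}\big(\sqrt{12}+\sqrt{3Cn}\big)\longrightarrow0 .
$$
The same holds for $\hat V_y/V_y$, and $\hat\sigma_n^2/\sigma_n^2$ is the product of the two ratios. $\square$

**Proof of Theorems 3.1–3.3.** Let Assumptions 3.1–3.3 hold. The two ratios in Assumption 3.2 are $\operatorname{tr}(L^4)\ge\|L\|^4$ and $\operatorname{tr}(M^4)\ge\|M\|^4$, so $\lambda\le\min(\|L\|,\|M\|)\to0$. By (A.2), Assumption 3.3 says that $q\to0$ and $n\tau^2\to0$.

Lemma A.4 now gives $v\to1$, $\rho=2\lambda\to0$ and $\|h_{12}\|_4=O(1)$. By Lemma A.1 and Lévy's continuity theorem, $S\xrightarrow{d}\mathcal N(0,1)$. Lemma A.3 then yields
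$$
\frac{\hat Q_n-Q}{\sigma_n}\xrightarrow{d}\mathcal N(0,1), \tag{B.1}
$$
which is the first assertion of Theorem 3.3.

Under $\mathcal H_0$, we have $Q=0$ and Assumption 3.3 is automatic, so (B.1) is Theorem 3.1. Theorem 3.2 follows by Lemma 3.1 and Slutsky's theorem.

The power formula is deduced as in Huang and Song (2026). Write $z=z_{1-\alpha}$. By (B.1) and Lemma 3.1,
$$
\Xi_n:=\frac{\hat Q_n-Q}{\sigma_n}-z\Big(\frac{\hat\sigma_n}{\sigma_n}-1\Big)\xrightarrow{d}\mathcal N(0,1).
$$
Since $\Phi$ is continuous, Pólya's theorem gives $\sup_x|\mathbb P(\Xi_n>x)-\Phi(-x)|\to0$. On the event $\{\hat\sigma_n>0\}$, whose probability tends to one, $\hat T_n>z$ is equivalent to $\Xi_n>z-Q/\sigma_n$. Taking $x=z-Q/\sigma_n$ completes the proof. $\square$
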